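\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\KL}[2]{d_{\mathrm{KL}}\big(#1\,\|\,#2\big)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\G}{\mathcal G}
\newcommand{\ada}{\text{\rm Adaptive-Max}}
\newcommand{\obl}{\text{\rm Oblivious-Max}}

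\begin{document}

\title{Adaptive and oblivious adversaries on quantum data:\\ an equivalence and an exponential separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanc and Valiant proved that, for classical data, an adversary who sees the whole sample before corrupting it is no stronger than one who corrupts each point independently. Subsampling turns robustness against the second into robustness against the first, at a cost polylogarithmic in the number $d$ of ways to corrupt a point. We determine what becomes of this principle for quantum data, where the adversary may be entangled with the sample. The correct cost is \emph{polynomial} in $d$.

Subsampling from $\mathrm{poly}(n,d)$ points protects every $n$-copy quantum algorithm, whatever the dimension of the data. This rests on a new trace-norm de Finetti theorem, in which a subsystem with an i.i.d.\ marginal may be arbitrarily large. Conversely, there is a decision problem on $k$-qubit labeled examples that takes $O(1)$ examples under oblivious label noise, while every algorithm needs $2^{\Omega(k)}$ under adaptive label noise. The polylogarithmic cost returns if the algorithm measures one copy at a time or, for strong contamination, if it already tolerates outliers that are entangled with each other.
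\end{abstract}

\section{Introduction}

Guarantees for quantum learning are usually proved for independent copies of a state. A real source is entangled with its environment, and whoever controls the environment may decide which copies get lost, mislabeled or replaced. If these decisions are made separately for each copy, the learner still receives independent copies, though of the wrong state. If they are made jointly, independence is gone. Robust statistics calls the two adversaries \emph{oblivious} and \emph{adaptive}. Quantum cryptography draws the same line between collective and coherent attacks.

For classical data, Blanc and Valiant \cite{BV25} proved the two equivalent, answering a question of \cite{BLMT22}. If each point can be corrupted in $d$ ways, an $n$-point algorithm that withstands the oblivious adversary also withstands the adaptive one when it is run on a random subset of $\mathrm{poly}(n,\log d)$ points. For quantum data, the general tool is the de Finetti theorem. Its cost is polynomial in the dimension of a point, and hence exponential in the number of qubits. This leaves the basic question open.
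\begin{quote}
\textsl{How much more data does a quantum learner need when the corruptions are chosen jointly?}
\end{quote}

\begin{theorem}[Informal, see Theorems~\ref{thm:main} and~\ref{thm:sep}]
For quantum data, adaptive and oblivious adversaries are equivalent up to a factor polynomial in the sample size and in $d$, with no dependence on the dimension of the data. For some tasks, every algorithm must pay a factor $d^{\Omega(1)}$.
\end{theorem}

So the classical equivalence survives when the adversary has few options per point, and it fails by an exponential margin when it has many. We point out three consequences.
\begin{enumerate}
\item Every quantum algorithm that tolerates i.i.d.\ loss or i.i.d.\ binary label noise can be made to tolerate the fully adversarial version. The algorithm is used as a black box and may make arbitrary entangled measurements.
\item Coherent attacks can be exponentially more damaging than collective attacks. This happens even when the attacker never touches the quantum part of the data and only rewrites a small fraction of the classical labels.
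\item The dimension dependence of the quantum de Finetti theorem, which is unavoidable in general, disappears for any subsystem whose marginal is i.i.d.\ (Theorem~\ref{thm:df}).
\end{enumerate}

\section{Our Results}

We begin with an example of the adversaries that we compare.

\begin{example}[Adversarial loss]
A source emits copies of a pure state on $A\otimes R$. The learner is sent the registers $A$, and the adversary holds the registers $R$. The oblivious adversary applies one fixed two-outcome measurement to each $R$ and drops the matching $A$ on an outcome of probability at most $\eta$. The adaptive adversary measures all the $R$'s together and then drops up to an $\eta$ fraction of the $A$'s.
\end{example}

\subsection{A framework for adversaries on quantum data}

All Hilbert spaces are finite dimensional. The clean state $\rho$ lives on a register $A$, and the learner receives registers $X$.

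\begin{definition}[Corruption model]
A \emph{corruption model of degree $d\ge2$} is a menu of channels $\G_0,\dots,\G_{d-1}$ from $A$ to $X$, with costs $\cost(b)\ge0$ and $\cost(0)=0$. A \emph{site} is a pair $AB$, where $B$ is a classical register holding a menu item $b$. We write $\G$ for the channel from $AB$ to $X$ that reads $b$ and applies $\G_b$ to $A$.
\end{definition}

The most an adversary can know about quantum data is a purification of it. By measuring the purifying system, it can create exactly those classical extensions that leave the marginal of the data unchanged \cite{Wat18}. We take this as the definition.

\begin{definition}[Adaptive and oblivious adversaries]
An \emph{adaptive strategy} is a state $\omega$ on $m$ sites with $\omega_{A_1\cdots A_m}=\rho^{\otimes m}$ for which $\frac1m\sum_i\cost(b_i)\le1$ with probability one. The learner receives $\G^{\otimes m}(\omega)$.

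An \emph{oblivious strategy} is a state $\sigma$ on one site with $\sigma_A=\rho$ and $\E[\cost(b)]\le1$. The learner receives independent copies of $\G(\sigma)$.
\end{definition}

\begin{remark}[Classical data]
If $\rho$ is diagonal and each $\G_b$ is a classical map, these are the adversaries of \cite{BV25}. That paper also lets the cost depend on the point. None of its four named models (strong, agnostic, subtractive and additive) needs this freedom.
\end{remark}

\subsection{Our main result: An equivalence in every dimension}

Let $\Phi_{m\to n}$ keep $n$ of $m$ registers, chosen and ordered uniformly at random. An $n$-point algorithm followed by a check of its output is a \emph{test}, that is, an operator $0\preceq f\preceq I$ on $X^{\otimes n}$. The check may depend on $\rho$. Taking suprema over strategies, define
\[
\obl(f,\rho)=\sup_\sigma\tr\big[f\,\G(\sigma)^{\otimes n}\big],\qquad
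\ada_m(f,\rho)=\sup_\omega\tr\big[f\,\Phi_{m\to n}(\G^{\otimes m}(\omega))\big].
\]
Throughout, $\eps\in(0,1)$ and $C$ denotes a sufficiently large absolute constant.

\begin{theorem}[Subsampling removes adaptivity]\label{thm:main}
For every corruption model of degree $d$, every state $\rho$, every $n$-point test $f$, and every $m\ge Cn^8d^2(\ln d)^2/\eps^6$,
\begin{equation}\label{eq:equiv}
\big|\obl(f,\rho)-\ada_m(f,\rho)\big|\le\eps .
\end{equation}
\end{theorem}

The proof gives a structural statement, which also covers adversaries that write quantum registers.

\begin{theorem}[A de Finetti theorem with an i.i.d.\ marginal]\label{thm:df}
Let $\omega$ be a permutation-invariant state on $(A\otimes Q)^{\otimes m}$ with $\omega_{A_1\cdots A_m}=\rho^{\otimes m}$, and let $D=\dim Q\ge2$. If $m\ge Cn^8D^4(\ln D)^2/\eps^6$, then the marginal of $\omega$ on $(A\otimes Q)^{\otimes n}$ is within trace distance $\eps$ of a mixture of states $\sigma^{\otimes n}$ with $\sigma_A=\rho$.
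\end{theorem}

The dimension of $A$ appears in neither theorem. For example, with $n,D,\eps$ fixed, optimizing over $\omega$ approximates $\max\{\tr[f\sigma^{\otimes n}]:\sigma_A=\rho\}$ by a semidefinite program of size polynomial in $\dim A$.

\subsection{Lower bounds}

Theorem~\ref{thm:main} pays $\mathrm{poly}(d)$ where the classical theorem pays $(\ln d)^2$. No reduction can avoid this, even for label noise, in which an $\eta$ fraction of the labels may be changed and the examples are left alone.

\begin{theorem}[An exponential separation]\label{thm:sep}
There are absolute constants $c,\eps_0>0$ with the following property. For every $\eta\in(0,\frac12]$ and $d\ge5$, there are families \textup{YES} and \textup{NO} of states, each consisting of an example on $O(\log d)$ qubits and a classical label with $d$ values, such that under label noise of rate $\eta$:
\begin{enumerate}
\item Against the oblivious adversary, $O(\log(2/\eps)/\eta)$ points suffice to tell \textup{YES} from \textup{NO} with error $\eps$.
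\item Against the adaptive adversary, every algorithm that uses $m\le c\,d^{1/5}$ points has worst-case error at least $\eps_0$. If also $m\ge C/\eta$, the error is at least $0.49$.
\end{enumerate}
\end{theorem}

\subsection{When the polylogarithmic cost returns}

The gap closes if the learner makes no use of entanglement. Call a test \emph{single-copy} if it measures the points in order, choosing each measurement from the earlier outcomes.

\begin{theorem}[Single-copy algorithms]\label{thm:single}
For single-copy tests, \eqref{eq:equiv} holds whenever $m\ge Cn^6(\ln d)^2/\eps^4$.
\end{theorem}

For \emph{strong contamination}, in which an $\eta<1$ fraction of the points is discarded and replaced, the gap also closes if the oblivious adversary is given entanglement. An \emph{entangled-outlier adversary} fixes in advance an operator $0\preceq\sigma_0\preceq\rho$ with $p=\tr\sigma_0\ge1-\eta$, and a state $\tau_j$ on $X^{\otimes j}$ for each $j\le n$. Each position independently receives $\sigma_0/p$ with probability $p$, and the $j$ remaining positions are filled with $\tau_j$. This adversary deletes points independently, and its outliers know nothing about the surviving points.

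\begin{theorem}[Strong contamination]\label{thm:strong}
Let $D=\dim X\ge2$ and $m\ge Cn^8(\ln D)^2/\eps^6$. After $\Phi_{m\to n}$, every adaptive strong contamination of $\rho^{\otimes m}$ is within trace distance $\eps$ of a mixture of samples produced by entangled-outlier adversaries.
\end{theorem}

The entanglement among the outliers cannot be removed by any filter with $D^{o(1)}$ input points (Proposition~\ref{prop:filter}). We leave open whether strong contamination admits a separation for a decision problem, as in Theorem~\ref{thm:sep}. We also do not determine the best exponent of $d$, which lies between $1/5$ and $2$.

\subsection{Relation to recent work}

\paragraph{Classical adversaries.} The comparison of the two adversaries began with \cite{BLMT22}. The general equivalence is due to \cite{BV25}, and separations appear in \cite{CHLLN23,LBK25}. We keep the outline of \cite{BV25}: condition on a few points, then show that the rest is nearly a product and nearly within budget. Lemmas~\ref{lem:leak} and~\ref{lem:valid} adapt arguments from that paper. Our entangled-outlier adversary is a quantum relative of the non-i.i.d.\ oblivious adversary of \cite{CHLLN23}. The work \cite{ABCL25} studies quantum learning in which the adversary corrupts the outcomes of the learner's measurements.

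\paragraph{De Finetti theorems.} In trace norm, the general theorem must depend polynomially on the local dimension \cite{CKMR07}; see \cite{JWX26} for optimal rates. Versions that preserve a fixed marginal \cite{MSW17,BBFS22} have errors that grow with $\dim A$. To our knowledge, Theorem~\ref{thm:df} is the first that does not. Logarithmic dependence on the dimension is known when the test measures one copy at a time \cite{BH13,LS15,FKMO24}. Our pinning lemma and Theorem~\ref{thm:single} combine the method of \cite{BH13,LS15} with that of \cite{BV25}. The main new step is Lemma~\ref{lem:decouple}, which passes from such restricted tests to all tests. It uses the noncommutative Grothendieck inequality \cite{Pis78,Haa85}, which Regev and Vidick \cite{RV15} applied to quantum games.

\paragraph{Unentangled proofs.} Bostanci et al.\ \cite{BGH26} separated $\mathsf{QMA}(2)$ from $\mathsf{QMA}$ relative to a quantum oracle. They use the antisymmetric subspace of four registers, split into two pairs, and the fact that exchanging pairs is an even permutation. Theorem~\ref{thm:sep} borrows both. Our adversary, unlike a prover, cannot send any quantum state and must leave the examples exactly i.i.d. The new ingredient is Claim~\ref{claim:dephase}, which lets it deliver the antisymmetric state through classical labels.

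\section{Common adversaries in this framework}\label{sec:models}

\paragraph{Subtractive contamination.} The menu consists of the identity, at cost $0$, and the channel that outputs an erasure symbol, at cost $1/\eta$. The degree is $2$.

\paragraph{Label noise.} A point is a quantum example together with a classical label, which we identify with an element of $\mathbb Z_d$. The channel $\G_b$ measures the label and adds $b$ to it. Every $b\ne0$ costs $1/\eta$. For classical examples, the two adversaries are agnostic noise and nasty classification noise.

\paragraph{Writing a quantum register.} Suppose the adversary may create any state on $(A\otimes Q)^{\otimes m}$ with marginal $\rho^{\otimes m}$, where $\dim Q=D$. Let $P_0,\dots,P_{D^2-1}$ be the generalized Pauli operators on $Q$. Conjugate each $Q_i$ by an independent uniformly random $P_{k_i}$, and record $k_i$ as the menu item. Averaging over these one-time pads gives $(\rho\otimes I/D)^{\otimes m}$. We therefore have an adaptive strategy for the clean state $\rho\otimes I/D$, and the menu ``undo $P_k$'' of degree $D^2$ recovers the original state. Conversely, this menu never changes the marginal on the $A$'s.

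\paragraph{Strong contamination.} The adversary uses the purifying system to produce flags $s_i\in\{0,1\}$ and registers $Q_i\cong A_i\cong X$. The learner gets $A_i$ if $s_i=0$. Otherwise $A_i$ is destroyed and the learner gets $Q_i$. After padding $Q_i$ as above, this is a model with items $(s,k)$, cost $s/\eta$ and degree $2D^2$. Its oblivious corruptions are the states $\sigma_0+\sigma_1$ with $0\preceq\sigma_0\preceq\rho$, $\tr\sigma_0\ge1-\eta$ and $\sigma_1\succeq0$.

\section{Technical overview}

Randomly permuting the sites turns an adaptive strategy into another one with the same subsample. We may therefore assume that $\omega$ is permutation invariant. The subsample then comes from the marginal on any $n$ sites, which we denote by $\omega_{[n]}$. Our goal is the following simulation.

\begin{lemma}[Randomized simulation]\label{lem:sim}
If $m\ge Cn^8d^2(\ln d)^2/\eps^6$, then for every permutation-invariant adaptive strategy $\omega$ there is a random oblivious strategy $\sigma^z$ with $\|\omega_{[n]}-\E_z(\sigma^z)^{\otimes n}\|_1\le\eps$.
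\end{lemma}

\subsection{Why pinning alone is not enough}

The classical proof conditions on, or \emph{pins}, a few points. To condition on a quantum register we must measure it. Doing so repeatedly leads to a state in which no measurement of one group of sites reveals much about another group. This is far weaker than independence. In the antisymmetric state of $m$ registers of very large dimension, measuring some registers hardly affects the others. Yet every pair fails the swap test, which any mixture of i.i.d.\ states passes with probability at least $1/2$.

\subsection{Our approach: Removing the small register}

A site consists of a large register $A$, which is nearly independent of any few other sites, and a small register $B$. To bound the correlation of $AB$ with a block $E$ of sites, we average the test over many blocks and apply Cauchy--Schwarz. This removes $B$ at the price of a factor $\sqrt d$. What remains is a sum of covariances between two blocks, with one operator $e_{uv}$ for each matrix entry $(u,v)$ of $A$.

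Pinning makes each covariance small, but their number grows with $\dim A$. The noncommutative Grothendieck inequality bounds the whole sum, provided that both $\sum e_{uv}^\dagger e_{uv}$ and $\sum e_{uv}e_{uv}^\dagger$ are bounded. A direct use of Cauchy--Schwarz controls only the first of these. We instead apply it to the upper triangular part of the test, in an eigenbasis of $\rho$ sorted by eigenvalue. The entry $(u,v)$ then receives the smaller of the two eigenvalues as its weight, and both sums are bounded.

\section{Preliminaries}

Subscripts denote marginals, logarithms are natural unless a base is shown, and the trace distance is $\frac12\|\cdot\|_1$. We write $d_{\mathrm{KL}}$ for quantum relative entropy and $I(\cdot\,;\cdot)$ for quantum mutual information. We use the chain rule, data processing, and Pinsker's inequality $\KL{\omega}{\tau}\ge\frac12\|\omega-\tau\|_1^2$. We also use $I(B;F\mid G)\le\ln r$ for a classical register $B$ with $r$ values. See \cite{Wat18} for background.

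\begin{fact}[Correcting a marginal]\label{fact:uhl}
Let $\omega_{FB}$ be a state with $B$ classical, and let $\tau_F$ be a state. Then $\tau_F$ has an extension $\tau_{FB}$, with $B$ classical, such that
\[
\|\omega_{FB}-\tau_{FB}\|_1\le2\sqrt{\min\big\{\KL{\omega_F}{\tau_F},\ \|\omega_F-\tau_F\|_1\big\}}.
\]
\end{fact}

Indeed, let $\mathsf F$ be the squared fidelity of $\omega_F$ and $\tau_F$. Uhlmann's theorem gives an extension with the same fidelity to $\omega_{FB}$, and measuring $B$ does not lower it. The left side is then at most $2\sqrt{1-\mathsf F}$, and both terms in the minimum are at least $1-\mathsf F$.

\begin{fact}[Noncommutative Grothendieck inequality \cite{Haa85}]\label{fact:ncg}
Let $\varphi$ be a bilinear form on square complex matrices with $|\varphi(x,y)|\le\delta\|x\|\|y\|$, in the operator norm. For all finite families $(x_i)$ and $(y_i)$,
\[
\Big|\sum_i\varphi(x_i,y_i)\Big|\le\delta\Big(\Big\|\sum_ix_i^\dagger x_i\Big\|+\Big\|\sum_ix_ix_i^\dagger\Big\|\Big)^{1/2}\Big(\Big\|\sum_iy_i^\dagger y_i\Big\|+\Big\|\sum_iy_iy_i^\dagger\Big\|\Big)^{1/2}.
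\]
\end{fact}

\begin{fact}[Meeting a budget \cite{BV25}]\label{fact:trim}
Draw $m$ i.i.d.\ nonnegative numbers of mean at most $1$. The least number of them whose removal brings the sum to at most $m$ has expectation at most $5\sqrt m$.
\end{fact}

\section{Pinning by measurement}

In this section, $\omega$ is a permutation-invariant adaptive strategy of degree $d$, and a \emph{block} is a set of $n$ sites. We first show that a few sites say little about the data registers of the others.

\begin{lemma}[Bounding the leaked information]\label{lem:leak}
Let $F$ be a set of $\ell$ sites, and let $G_1,\dots,G_j$ be disjoint sets of other sites, all of the same size. Write $A_{G_i}$ for the $A$ registers of $G_i$. Then $I(F;A_{G_1})\le(\ell\ln d)/j$.
\end{lemma}
\begin{proof}
The $A$ registers are independent, so
$I(F;A_{G_i}\mid A_{G_{<i}})=I(FA_{G_{<i}};A_{G_i})\ge I(F;A_{G_i})$.
Let $G=\bigcup_iG_i$. Summing over $i$ and using symmetry,
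\[
j\,I(F;A_{G_1})\le I(F;A_G)=I(A_F;A_G)+I(B_F;A_G\mid A_F)\le0+\ell\ln d.\qedhere
\]
\end{proof}

\begin{definition}[Measured correlation]
The \emph{measured correlation} of a state $\tau_{EE'}$ is
\[
\sup_{\{M_y\}}\ \sum_y\big\|\tr_E\big[(M_y\otimes I)(\tau_{EE'}-\tau_E\otimes\tau_{E'})\big]\big\|_1,
\]
where $\{M_y\}$ ranges over measurements of $E$ with finitely many outcomes.
\end{definition}

\begin{lemma}[Pinning]\label{lem:pin}
Let $T\ge2$ and $m\ge4nT$. There is a measurement of fewer than $T$ blocks, with outcome $z$, such that the conditional state $\omega^z$ of the other sites is permutation invariant and has the following properties.
\begin{enumerate}
\item The measured correlation $\delta(z)$ of two disjoint blocks of $\omega^z$ satisfies $\E\delta(z)\le\sqrt{8n\ln d/T}$.
\item Let $E_1,\dots,E_T$ be disjoint unmeasured blocks, let $A$ belong to a further unmeasured site, and let $\kappa(z)=\KL{\omega^z_{AE_1\cdots E_T}}{\rho\otimes\omega^z_{E_1\cdots E_T}}$. Then $\E\kappa(z)\le4nT\ln d/m$.
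\end{enumerate}
\end{lemma}
\begin{proof}
We measure $T$ disjoint blocks in turn, with outcomes $z_1,\dots,z_T$. Given $z_{\le t}$, the unmeasured sites are still permutation invariant. Let $\delta_t$ be the measured correlation of two of their blocks. Choose the measurement of block $t+1$, as a function of $z_{\le t}$, to attain at least $\delta_t/\sqrt2$ in the supremum.

Let $F$ be the union of the $T$ blocks, and let $E_*$ be a block outside $F$. Pinsker's inequality gives $I(z_{t+1};E_*\mid z_{\le t})\ge\E[\delta_t^2]/4$. By the chain rule and data processing,
\[
\frac14\sum_{t=0}^{T-1}\E[\delta_t^2]\le I(z_{\le T};E_*)\le I(F;E_*)\le I(F;A_{E_*})+n\ln d\le2n\ln d.
\]
The last step is Lemma~\ref{lem:leak}, applied with $T$ disjoint blocks outside $F$. Hence some $t<T$ has $\E[\delta_t^2]\le8n\ln d/T$. Stop after $t$ blocks and set $z=z_{\le t}$. Jensen's inequality gives the first item.

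For the second, the unconditional marginal of $A$ is $\rho$, so $\E\kappa(z)=I(A;zE_1\cdots E_T)$. By data processing, this is at most the mutual information in $\omega$ between $A$ and a set of at most $2nT$ other sites. At least $m/2$ sites lie outside that set, so Lemma~\ref{lem:leak} gives the bound.
\end{proof}

\section{From measured correlation to trace distance}

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $T\ge2$, and let $\omega$ be a state on $ABE_1\cdots E_T$ that is invariant under permutations of the $E_j$, where $B$ is classical with $r$ values. Let $\delta$ be the measured correlation of $\omega_{E_1E_2}$. For a state $\rho$ on $A$, let $\Omega=\rho\otimes\omega_{E_1\cdots E_T}$ and $\kappa=\KL{\omega_{AE_1\cdots E_T}}{\Omega}$. Then, with $E=E_1$,
\[
\|\omega_{ABE}-\omega_{AB}\otimes\omega_E\|_1\le4\sqrt{r(1/T+2\delta)}+4\sqrt\kappa .
\]
\end{lemma}

The proof rests on the following bound, in the notation of the lemma.

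\begin{claim}\label{claim:tri}
Let $g$ be a Hermitian operator on $AE$ with $\|g\|\le2$ and $\tr_E[g(I\otimes\omega_E)]=0$. Let $G=\frac1T\sum_jg_{AE_j}$. For every operator $0\preceq\theta\preceq\Omega$,
\[
|\tr[\theta G]|\le4\sqrt{\tr\theta}\cdot\sqrt{1/T+2\delta}.
\]
\end{claim}
\begin{proof}
Write $\rho=\sum_up_u\proj u$ with $p_1\ge p_2\ge\cdots$, and expand $g=\sum_{u,v}\ket u\bra v\otimes g_{uv}$. Then $g_{uv}^\dagger=g_{vu}$ and $\tr[\omega_Eg_{uv}]=0$. Let $G_{uv}=\frac1T\sum_j(g_{uv})_{E_j}$. Put $w_{uv}=1$ for $u<v$ and $w_{uu}=\frac12$, and define
\[
L=\sum_{u\le v}w_{uv}\ket u\bra v\otimes G_{uv},\qquad\text{so that }G=L+L^\dagger.
\]
By Cauchy--Schwarz and $\theta\preceq\Omega$,
\begin{equation}\label{eq:cs}
|\tr[\theta G]|\le2|\tr[\theta L]|\le2\sqrt{\tr\theta}\sqrt{\tr[\theta L^\dagger L]}\le2\sqrt{\tr\theta}\sqrt{\tr[\Omega L^\dagger L]}.
\end{equation}
For $u\le v$, let $e_{uv}=w_{uv}\sqrt{p_v}\,g_{uv}$. Since $\rho$ is diagonal,
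\begin{align}
\tr[\Omega L^\dagger L]&=\sum_{u\le v}w_{uv}^2\,p_v\tr\big[\omega_{E_1\cdots E_T}G_{uv}^\dagger G_{uv}\big]\notag\\
&=\frac1T\sum_{u\le v}\tr\big[\omega_E\,e_{uv}^\dagger e_{uv}\big]+\frac{T-1}T\sum_{u\le v}\tr\big[\omega_{E_1E_2}(e_{uv}^\dagger\otimes e_{uv})\big].\label{eq:var}
\end{align}
The diagonal blocks of $g^2$ are at most $4I$. Therefore
\begin{align*}
\sum_{u\le v}e_{uv}^\dagger e_{uv}&\preceq\sum_vp_v\sum_ug_{vu}g_{uv}=\sum_vp_v(g^2)_{vv}\preceq4I,\\
\sum_{u\le v}e_{uv}e_{uv}^\dagger&\preceq\sum_up_u\sum_vg_{uv}g_{vu}=\sum_up_u(g^2)_{uu}\preceq4I,
\end{align*}
where the second line uses $p_v\le p_u$ for $u\le v$. In particular, the first term of \eqref{eq:var} is at most $4/T$.

For the second term, let $\Delta=\omega_{E_1E_2}-\omega_E\otimes\omega_E$ and $\varphi(x,y)=\tr[\Delta(x\otimes y)]$. Since $\tr[\omega_Ee_{uv}]=0$, the second sum in \eqref{eq:var} equals $\sum_{u\le v}\varphi(e_{uv}^\dagger,e_{uv})$. If $x$ is unitary, its spectral projections $\Pi_j$ form a measurement, and so
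\[
|\varphi(x,y)|\le\|y\|\sum_j\big\|\tr_{E_1}[(\Pi_j\otimes I)\Delta]\big\|_1\le\delta\|y\|.
\]
Every contraction is a convex combination of unitaries, so Fact~\ref{fact:ncg} applies. It bounds the sum by $8\delta$. Hence $\tr[\Omega L^\dagger L]\le4/T+8\delta$, and \eqref{eq:cs} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Write $\omega=\sum_b\omega^b\otimes\proj b$. There are Hermitian contractions $f^b$ on $AE$ with
\[
\|\omega_{ABE}-\omega_{AB}\otimes\omega_E\|_1=\sum_b\tr\big[f^b(\omega^b_{AE}-\omega^b_A\otimes\omega_E)\big].
\]
The operator $g^b=f^b-\tr_E[f^b(I\otimes\omega_E)]\otimes I$ satisfies the hypotheses of Claim~\ref{claim:tri}. Let $G^b$ be its average over the blocks. By symmetry, the right side above equals $\sum_b\tr[\omega^bG^b]$.

Fact~\ref{fact:uhl} gives operators $\theta^b\succeq0$ with $\sum_b\theta^b=\Omega$ and $\sum_b\|\omega^b-\theta^b\|_1\le2\sqrt\kappa$. Since $\|G^b\|\le2$,
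\[
\sum_b\tr[\omega^bG^b]\le4\sqrt\kappa+4\sqrt{1/T+2\delta}\,\sum_b\sqrt{\tr\theta^b}.
\]
The last sum is at most $\sqrt r$, because $\sum_b\tr\theta^b=1$.
\end{proof}

\section{Rounding to an oblivious strategy}

\begin{lemma}[Restoring the marginal and the budget]\label{lem:valid}
In the setting of Lemma~\ref{lem:pin}, for every $z$ there is an oblivious strategy $\sigma^z$ with
\[
\|\omega^z_{[1]}-\sigma^z\|_1\le\nu(z):=4\sqrt{\kappa(z)}+2nT/m.
\]
\end{lemma}
\begin{proof}
Let $\gamma=nT/m$, and let $q$ be the distribution of the menu item in $\omega^z_{[1]}$. There are at least $(1-\gamma)m$ unmeasured sites, and their total cost is at most $m$ with probability one. By symmetry, $(1-\gamma)\sum_bq_b\cost(b)\le1$.

Data processing gives $\KL{\omega^z_A}{\rho}\le\kappa(z)$. By Fact~\ref{fact:uhl}, there is a one-site state $\sigma'$ with $\sigma'_A=\rho$ and $\|\sigma'-\omega^z_{[1]}\|_1\le2\sqrt{\kappa(z)}$. Let $q'$ be the distribution of its menu item. Obtain $\sigma^z$ from $\sigma'$ by keeping the item $b$ with probability $(1-\gamma)\min\{1,q_b/q'_b\}$ and resetting it to $0$ otherwise. This preserves the marginal on $A$ and brings the expected cost to at most $1$. A reset has probability at most $\gamma+\frac12\|q-q'\|_1\le\gamma+\sqrt{\kappa(z)}$, and $\|\sigma^z-\sigma'\|_1$ is at most twice that.
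\end{proof}

\section{Combining the lemmas: Proofs of Theorems~\ref{thm:main}, \ref{thm:df}, \ref{thm:single} and~\ref{thm:strong}}

Take $z$ from Lemma~\ref{lem:pin} and $\sigma^z$ from Lemma~\ref{lem:valid}, and define
\[
\xi_r(z)=4\sqrt{r(1/T+2\delta(z))}+4\sqrt{\kappa(z)}+\nu(z).
\]
For a large absolute constant $C_0$, set
\begin{equation}\label{eq:params}
T=\big\lceil C_0\,n^5r^2\ln d/\eps^4\big\rceil,\qquad m\ge C_0\,n^3T\ln d/\eps^2.
\end{equation}
The requirement on $m$ is of order $n^8r^2(\ln d)^2/\eps^6$. Lemma~\ref{lem:pin} gives $\E\delta\le\sqrt{8/C_0}\,\eps^2/(n^2r)$ and $\E\kappa\le4\eps^2/(C_0n^2)$. By Jensen's inequality,
\begin{equation}\label{eq:xi}
\E\xi_r(z)\le\eps/(3n).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Take $r=d$. Lemmas~\ref{lem:decouple} and~\ref{lem:valid} give $\|\omega^z_{ABE}-\sigma^z\otimes\omega^z_E\|_1\le\xi_d(z)$. Tracing out part of $E$ shows that $\|\omega^z_{[j]}-\omega^z_{[j-1]}\otimes\sigma^z\|_1\le\xi_d(z)$ for every $j\le n$. Replacing one site at a time, $\|\omega^z_{[n]}-(\sigma^z)^{\otimes n}\|_1\le n\,\xi_d(z)$. Since $\omega_{[n]}=\E_z\omega^z_{[n]}$, convexity and \eqref{eq:xi} complete the proof.
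\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sim}, the acceptance probability under an adaptive strategy is within $\eps$ of an average of acceptance probabilities under oblivious strategies. Hence $\ada_m\le\obl+\eps$.

Conversely, given an oblivious strategy $\sigma$, take $\sigma^{\otimes m}$ and reset as few items to $0$ as are needed to meet the budget. This acts only on the classical registers $B$, so the result is an adaptive strategy. By Fact~\ref{fact:trim}, the subsample contains a reset site with probability at most $5n/\sqrt m\le\eps$. Hence $\obl\le\ada_m+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:df}]
Apply the one-time pads of Section~\ref{sec:models}, with all costs zero. Use Lemma~\ref{lem:sim} with $d=D^2$, and then undo the pads.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Run the test on the hybrids $\omega^z_{[j]}\otimes(\sigma^z)^{\otimes(n-j)}$ for $j=0,\dots,n$. When it reaches site $j$, it has measured the first $j-1$ sites. So its acceptance probabilities on hybrids $j$ and $j-1$ differ by at most $\delta(z)+\nu(z)$. Choosing $T=\lceil C_0n^3\ln d/\eps^2\rceil$ and $m\ge C_0n^3T\ln d/\eps^2$ gives $n\,\E[\delta+\nu]\le\eps$. The rest is as for Theorem~\ref{thm:main}.
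\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Use the model of degree $d=2D^2$ from Section~\ref{sec:models}, and take $r=2$ in \eqref{eq:params}. Here $A$ denotes the clean point alone, without the padded register. Discarding that register cannot increase $\kappa(z)$. Apply Lemma~\ref{lem:decouple} with the flag $s$ as the classical register. Together with Lemma~\ref{lem:valid}, it gives
\begin{equation}\label{eq:flag}
\|\omega^z_{AsE}-\sigma^z_{As}\otimes\omega^z_E\|_1\le\xi:=\xi_2(z).
\end{equation}
Let $\sigma_0$ be the $s=0$ block of $\sigma^z_{As}$. Then $\sigma_0\preceq\rho$ and $p=\tr\sigma_0\ge1-\eta$.

Let $\beta$ be the joint state, given $z$, of $n$ delivered points and their flags. Let $\mathcal K_i$ overwrite point $i$ with $\sigma_0/p$ if $s_i=0$, and do nothing otherwise. By \eqref{eq:flag}, the $s_i=0$ block of $\beta$ is within $\xi$ of an operator that $\mathcal K_i$ fixes. Thus $\|\beta-\mathcal K_i\beta\|_1\le2\xi$. Channels contract the trace norm, so $\|\beta-\mathcal K_1\cdots\mathcal K_n\beta\|_1\le2n\xi$.

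Condition $\mathcal K_1\cdots\mathcal K_n\beta$ on the set $J$ of flagged positions. The points outside $J$ are independent copies of $\sigma_0/p$. They are in tensor product with a state on $J$ that, by symmetry, depends only on $|J|$. Call it $\tau_{|J|}$, choosing it arbitrarily if $J$ has probability zero. By \eqref{eq:flag} and a hybrid argument, the law of the flags is within $n\xi$ in $\ell_1$ of the law of $n$ independent flags with $\Pr[s=0]=p$. So $\beta$ is within $3n\xi$ of an entangled-outlier sample. Now average over $z$ and use \eqref{eq:xi}.
\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{thm:sep}}

\paragraph{The task.} Let $N=d-1$, and name the labels $\mathbb Z_N\cup\{\bot\}$. A point is \emph{labeled} if its label is not $\bot$. Let $W$ have the orthonormal basis $\{\ket q:q\in\mathbb Z_N\}$. An example is a state on $W^{\otimes4}$, whose first two factors form its \emph{left half} and whose last two form its \emph{right half}. Define
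\[
Z\ket{q_1,q_2,q_3,q_4}=e^{2\pi i(q_1+q_2+q_3+q_4)/N}\ket{q_1,q_2,q_3,q_4},\qquad \Lambda(\tau)=\E_{y\in\mathbb Z_N}Z^y\tau Z^{-y}.
\]
Let $\mathcal E_\beta$ be the channel that applies $Z^y$ for a uniform $y$, and then attaches the label $y$ with probability $\beta$ and the label $\bot$ otherwise.

The \emph{charge} of $\ket{q,q'}$ is $q+q'\in\mathbb Z_N$. Let $\mathcal U$ be the group of unitaries on $W\otimes W$ that preserve each charge subspace. For $U,U'\in\mathcal U$, the operator $\Gamma=U\otimes U'$ commutes with $Z$. A superscript $\Gamma$ means that $\Gamma$ has been applied to every example. Let $\alpha_k$ be the maximally mixed state on the antisymmetric subspace $\wedge^kW$. Finally, let $\ket a=N^{-1/2}\sum_q\ket{q,0}$ and $\psi=\proj a\otimes\proj a$. As $\Gamma$ varies, the two families are
\[
\text{YES}:\ \mathcal E_{1.8\eta}(\psi^\Gamma),\qquad\qquad\text{NO}:\ \alpha_4^\Gamma\otimes\proj\bot.
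\]

\paragraph{The algorithm against the oblivious adversary.} An oblivious corruption has the same example marginal as the clean state and is within trace distance $\eta$ of it. We use nothing else about it. \emph{Decode} a point with label $y\ne\bot$ by applying $Z^{-y}$ and dropping the label. Let $\ell$ be the probability that a point is labeled, let $\tau$ be the decoded state given that it is, and let $\tau_{\rm left}$ be its left half.

In the NO case, $\ell\le\eta$, and $\tau$ is supported on the $Z$-invariant subspace $\Gamma(\wedge^4W)$. For unit vectors $v\in\wedge^4W$ and $x,x'\in W\otimes W$,
\[
|\langle x\otimes x'|v\rangle|^2\le\tfrac12\bra{x\otimes x'}(I-\mathrm{SWAP}_{13})\ket{x\otimes x'}\le\tfrac12,
\]
since a swap of two independent registers has nonnegative expectation. So the left marginal of $v$ has operator norm at most $\frac12$. Local unitaries and mixtures preserve this bound, and hence $\tr[\tau_{\rm left}^2]\le\frac12$.

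In the YES case, a clean point is labeled and decodes to $\psi^\Gamma$ with probability $1.8\eta$. Thus $\ell\tr[\tau\psi^\Gamma]\ge0.8\eta$ after corruption. Since $\psi^\Gamma$ is a pure product state, $\ell\ge0.8\eta$ and $\tr[\tau_{\rm left}^2]\ge(0.8\eta/\ell)^2$. The last bound exceeds $0.6$ unless $\ell>1.03\eta$.

The algorithm computes the fraction $\hat\ell$ of its $n$ points that are labeled. It answers YES if $\hat\ell>1.02\eta$, and NO if $\hat\ell<\eta/2$. Otherwise it decodes the labeled points and estimates $\tr[\tau_{\rm left}^2]$ by swap tests on disjoint pairs. It answers YES if the estimate exceeds $0.55$. By Chernoff bounds, the error is $O(e^{-\Omega(\eta n)})$. This proves the first item.

\paragraph{The lower bound against the adaptive adversary.} We view $\alpha_{4m}$ as a state of $m$ examples, assuming $4m\le N$. The next two claims say that it resembles the NO examples after dephasing, and the YES examples after averaging over $\Gamma$.

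\begin{claim}[Dephasing hides the entanglement between examples]\label{claim:dephase}
$\|\Lambda^{\otimes m}(\alpha_{4m})-\alpha_4^{\otimes m}\|_1\le38m^5/N$.
\end{claim}
\begin{proof}
For $S\subseteq\mathbb Z_N$, let $\ket S$ be the normalized wedge product of the vectors $\ket q$ with $q\in S$. Then $\alpha_k$ is the average of $\proj S$ over the sets of size $k$. For $|S|=4m$, the Laplace expansion gives
\[
\ket S=M^{-1/2}\sum\pm\ket{S_1}\cdots\ket{S_m},
\]
where the sum is over the $M$ ordered partitions of $S$ into sets of size four. The channel $\Lambda^{\otimes m}$ erases the cross term between two partitions unless their $i$th parts have the same sum for every $i$.

Call a tuple $(S_1,\dots,S_m)$ of four-element sets \emph{rigid} if they are disjoint and, for every $i$, no other four-element subset of their union has the same sum as $S_i$. No cross term involving a rigid tuple survives. There are $M\binom N{4m}\le\binom N4^m$ disjoint tuples, so both states in the claim dominate
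\[
R=\binom N4^{-m}\sum_{\text{rigid}}\proj{S_1}\otimes\cdots\otimes\proj{S_m}.
\]
The norm of their difference is therefore at most $2(1-\tr R)$.

Now $\tr R$ is the probability that $m$ independent uniform four-element sets form a rigid tuple. This is at least the probability that $4m$ independent uniform elements of $\mathbb Z_N$ are distinct and, grouped in fours, form a rigid tuple. That event fails only if one of at most $\binom{4m}2+m\binom{4m}4\le19m^5$ linear equations holds. Each equation has a coefficient $\pm1$, so it holds with probability $1/N$.
\end{proof}

\begin{claim}[Averaging hides the entanglement between halves]\label{claim:twirl}
For independent Haar-random $U,U'\in\mathcal U$, we have $\|\E\alpha_{4m}^\Gamma-\E(\psi^\Gamma)^{\otimes m}\|_1\le16m^2/N$.
\end{claim}
\begin{proof}
Exchanging two left halves, or two right halves, is an even permutation of the $4m$ factors. Hence $\alpha_{4m}$, like $\psi^{\otimes m}$, is supported on $\Sym^m(W\otimes W)\otimes\Sym^m(W\otimes W)$. If $K_q$ is the subspace of charge $q$, then
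\[
\Sym^m(W\otimes W)\cong\bigoplus_\mu\ \bigotimes_{q\in\mathbb Z_N}\Sym^{\mu_q}(K_q),
\]
where $\mu$ ranges over the histograms of $m$ charges. The summands are pairwise inequivalent irreducible representations of $\mathcal U$. By Schur's lemma, averaging over $\Gamma$ measures the left and right histograms and prepares the maximally mixed state on the corresponding summand.

It remains to compare the laws of the histograms, which we can read off by measuring in the standard basis. Under $\psi^{\otimes m}$, the $2m$ charges are independent and uniform. Under $\alpha_{4m}$, the $4m$ outcomes are uniform subject to being distinct. They are within total variation distance $\binom{4m}2/N\le8m^2/N$ of independent uniform outcomes, which give independent uniform charges.
\end{proof}

Suppose first that $C/\eta\le m\le c\,d^{1/5}$, and let $\mathcal F=\mathcal E_{0.9\eta}^{\otimes m}$. Both adversaries below stay idle whenever their plan would change more than $\eta m$ labels. By Chebyshev's inequality, $\Pr[\Bin(m,0.9\eta)>\eta m]\le90/(\eta m)$.

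The YES adversary changes the label of each labeled point to $\bot$ with probability $\frac12$. The learner's input is then within trace distance $90/(\eta m)$ of $\mathcal F((\psi^\Gamma)^{\otimes m})$.

The NO adversary aims for $\mathcal F(\alpha_{4m}^\Gamma)$. This state has classical labels. By Claim~\ref{claim:dephase}, and because $\Gamma$ commutes with $Z$, its example marginal is within $38m^5/N$ of $(\alpha_4^\Gamma)^{\otimes m}$ in trace norm. Fact~\ref{fact:uhl} gives a state with classical labels, at trace distance at most $\sqrt{38m^5/N}$, whose example marginal is exactly $(\alpha_4^\Gamma)^{\otimes m}$. All clean labels are $\bot$, so the adversary can produce this state by choosing the menu items that turn $\bot$ into its labels. Enforcing the budget is a channel that moves $\mathcal F(\alpha_{4m}^\Gamma)$ by at most $90/(\eta m)$, so it adds at most that much to the distance.

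By Claim~\ref{claim:twirl}, the two inputs, averaged over $\Gamma$, are at trace distance at most
\[
\sqrt{38m^5/N}+8m^2/N+180/(\eta m).
\]
This is at most $0.02$ for small $c$ and large $C$. So every algorithm errs with probability at least $0.49$ on some instance.

Now suppose that $m<C/\eta$ and $m\le c\,d^{1/5}$, and let both adversaries stay idle. With probability $(1-1.8\eta)^m\ge e^{-5\eta m}\ge e^{-5C}$, a YES sample has no labeled point. Its examples are then in the state $\Lambda(\psi^\Gamma)^{\otimes m}$. By the two claims, the average of this state over $\Gamma$ is within trace distance $27m^5/N\le0.02$ of the average of $(\alpha_4^\Gamma)^{\otimes m}$. So the error is at least $\eps_0=0.49e^{-5C}$ on some instance.\qed

\subsection{No filter removes entangled outliers}

A channel with output $\mathbb C^K\otimes\mathbb C^K$ is an \emph{$(\eps,\delta)$-disentangler} if each of its outputs is within trace distance $\eps$ of a separable state, and each separable state is within trace distance $\delta$ of an output. We take $K$ to be a power of two.

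\begin{fact}[{\cite[Theorem 1.2]{BGH26}}]\label{fact:dis}
For fixed $\eps+\delta<1$, every $(\eps,\delta)$-disentangler has $K^{\Omega(1)}$ input qubits.
\end{fact}

\begin{proposition}\label{prop:filter}
Let $\eta\in(0,\frac12]$, $m\ge n\ge C/\eta$ and $X=\mathbb C\ket\bot\oplus(\mathbb C^K\otimes\mathbb C^K)$. Let $\Psi$ be a channel from $X^{\otimes m}$ to $X^{\otimes n}$. Suppose that, for every $\rho$, it maps every adaptive strong contamination of $\rho^{\otimes m}$ to within trace distance $0.1$ of a mixture of oblivious strong contaminations of $\rho^{\otimes n}$. Then $m\ge K^{\Omega(1)}$.
\end{proposition}
\begin{proof}
We build a disentangler whose input is $m$ registers $\mathbb C^K\otimes\mathbb C^K$. Keep each register independently with probability $0.98\eta$, and otherwise replace it by $\bot$. Apply $\Psi$, and measure which registers equal $\bot$. Pick two of the others at random, and output the left half of the first and the right half of the second. If there are fewer than two, output a fixed product state.

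For large $C$, the input to $\Psi$ is always within trace distance $0.001$ of an adaptive contamination of $\bot^{\otimes m}$. The final steps map product states to separable states. So every output is within $0.101$ of a separable state.

Now let the input be $\phi^{\otimes m}$ for a pure product state $\phi$. The input to $\Psi$ is then also within $0.001$ of an adaptive contamination of $((1-1.96\eta)\bot+1.96\eta\,\phi)^{\otimes m}$, in which each $\phi$ is replaced by $\bot$ with probability $\frac12$. Oblivious corruptions of this clean state put weight at least $0.96\eta$ on $\phi$. Those of $\bot$ put weight at most $\eta$ outside $\bot$.

Consider measuring each output of $\Psi$ with the outcomes $\bot$, $\phi$ and ``other''. By Chernoff bounds and the two approximations, with probability at least $0.79$ there are at least $0.95\eta n$ outcomes $\phi$ and at most $1.01\eta n$ outcomes different from $\bot$. In that event, both chosen registers give $\phi$ with probability at least $0.88$. Our output thus has overlap at least $0.69$ with $\phi$, and so it is within trace distance $0.56$ of $\phi$. By convexity, we have a $(0.101,0.56)$-disentangler with $2m\log_2K$ input qubits, and Fact~\ref{fact:dis} applies.
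\end{proof}

\end{document}
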